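# Reconciliation $k$-median: Parameterized Approximability in Every Class of Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconciliation $k$-median asks for $k$ representatives that are close to the clients and also close to each other. We study how its approximability depends on the distance function, for randomized algorithms that are fixed-parameter tractable in $k$. To every class of metric spaces we assign a number $\beta\in[1,3]$, its *shattering ratio*. One algorithm approximates the representation cost within $1+(\beta-1)/e+\varepsilon$ and, at the same time, the disagreement cost within $\min\{2,\beta\}+\varepsilon$.

We also give lower bounds. They assume the parameterized hardness of gap densest $k$-subgraph, allow distinct facility and client sets, and hold for inputs that embed in the class with distortion arbitrarily close to 1. In this setting, $1+(\beta-1)/e$ is the exact approximation threshold **in every class**, both for classical $k$-median and for reconciliation $k$-median in the limit of large clusters. With arbitrary cluster sizes, an approximation scheme exists if and only if $\beta=1$. For arbitrary cluster sizes we also find the threshold in $L_p$ with $p<\infty$, in the Schatten 4-norm, in nonpositively curved spaces and in general metrics: it is $1$, $2^{1/4}$, $\sqrt2$ and $2$, respectively.

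## 1 Introduction

Suppose that an organization wants a small committee whose members speak for its staff and can agree among themselves. Before any algorithm runs, somebody must decide how to compare two people. One may use their voting records, their positions in a social network, or a learned embedding. This paper asks how that decision affects the quality of the committee that we can compute.

Ordozgoiti and Gionis [24] formalized the selection task as *reconciliation $k$-median*. Given facilities $F$, clients $C$ and a weight $\lambda$, we seek $k$ facilities $S$ that minimize

$$
\mathit{cost}(S)=\underbrace{\sum_{j\in C}d(j,S)}_{f(S)}\;+\;\lambda\cdot\underbrace{\frac12\sum_{s,s'\in S}d(s,s')}_{g(S)} .
$$

We call $f$ the *representation cost* and $g$ the *disagreement cost*. For $F=C$, they proved that local search has ratio $O(1+\lambda k)$, and ratio $\max\{11,4\lambda\}$ when clusters are large and of equal size. They observed that $k$ is small in most applications, and they experimented with several distance functions. They asked how far their guarantees can be improved.

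Since $k$ is small, we allow running time $T(k)\cdot N^{O(1)}$ on $N$ points, which is called FPT time. Even for $\lambda=0$, the known picture has two extremes. The best ratio in general metrics is $1+2/e$ [12], while Euclidean, doubling and minor-free metrics admit approximation schemes [1, 13, 19]. We know of no criterion that says which spaces admit a scheme, or what ratio is possible in the others.

The criterion that we find is simple to describe. Take many points and try to select each subset of them with a ball, so that the omitted points lie $b$ times farther from the center than the radius. The shattering ratio $\beta$ is the supremum of the values $b$ for which this is possible on arbitrarily large sets. Write

$$\kappa=1+\frac{\beta-1}{e}.$$

Our contributions are the following. All lower bounds assume Hypothesis 1 below, allow $F\ne C$, and concern inputs of distortion arbitrarily close to 1.

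- For every class of metrics, we give an FPT algorithm that loses a factor $\kappa+\varepsilon$ on representation and $\min\{2,\beta\}+\varepsilon$ on disagreement.
- If the optimal clusters have at least $n_0$ clients each, we obtain the ratio $\kappa+\varepsilon+18\lambda k/n_0$. The clusters need not have equal size.
- We show that no FPT algorithm has ratio below $\kappa$, in any class and however large the clusters are. In particular, $\kappa$ is the FPT approximation threshold of classical $k$-median in every class of metrics.
- We deduce that reconciliation $k$-median has an FPT approximation scheme exactly when $\beta=1$.
- We compute $\beta$ for several standard spaces. In each of them, the ratio $\min\{2,\beta\}$ is optimal when $\lambda>0$ and cluster sizes are arbitrary.

One case remains open. For $\lambda>0$ and small clusters in an arbitrary class, we only show that the threshold lies between $\kappa$ and $\min\{2,\beta\}$.

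Section 2 discusses earlier work. Section 3 defines the shattering ratio and states the lower bounds. Section 4 presents the algorithm and its guarantees, Section 5 applies them to specific spaces, and Section 6 concludes. The proofs of the three theorems are in the Appendix.

## 2 Related work

Spoerhase et al. [25] gave the first unconditional constant-factor approximation for reconciliation $k$-median, by a reduction to $k$-facility location. The disagreement term alone has a 2-approximation in general metrics, due to Krumke et al. [18], and an approximation scheme in $\ell_1$ of fixed dimension, due to Bender et al. [8]. Our factor 2 uses the same idea as [18, 25], which is to route all distances through one center.

For $k$-median in general metrics, Cohen-Addad et al. [12] obtained the ratio $1+2/e+\varepsilon$ in FPT time, with a matching conditional lower bound. A recent preprint attains this ratio in polynomial time [23]. FPT approximation schemes follow from sampling [2, 19], from coresets whose size does not depend on the number of points [13], and from bounded $\varepsilon$-scatter dimension [1]. These are sufficient conditions for ratio $1+\varepsilon$. We give a condition that is also necessary, and we determine the ratio when it fails.

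We borrow several techniques. From [12] we take the guessing of a closest client for each cluster in a coreset. The factor $1/e$ in our rounding arises as in Chudak and Shmoys [11]. The shattering ratio is a multiplicative relative of the scale-sensitive dimensions of learning theory [3], and our sampling lemma rests on the disambiguation argument of Alon, Hanneke, Holzman and Moran [4]. We linearize the disagreement term by guessing a matrix–vector product, as in Alon et al. [5]. The lower bounds adapt the coverage reductions of Feige [14] and of Guha and Khuller [16].

## 3 Problem formulation

### 3.1 Preliminaries

**Problem 1 (recon-$k$-median).** Given finite sets $F$ and $C$, a rational distance matrix $d$ on $F\cup C$ satisfying the triangle inequality, an integer $k\le|F|$ and $\lambda\ge0$, find $S\subseteq F$ with $|S|=k$ that minimizes $f(S)+\lambda g(S)$.

Distinct points may be at distance zero. We write $N=|F|+|C|$ and $D(A,B)=\sum_{a\in A}\sum_{b\in B}d(a,b)$. A solution $O$ *has clusters of size at least $n_0$* if the clients can be assigned to nearest members of $O$ so that each member receives at least $n_0$ clients.

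A *class* $\mathcal M$ is any family of metric spaces, possibly a single space. An instance *lies in* $\mathcal M$ if, up to a common scale factor, its distances are those of points in one member of $\mathcal M$. The points need not be distinct. An instance is *$\eta$-close* to $\mathcal M$ if $d'\le d\le(1+\eta)d'$ for some $d'$ that lies in $\mathcal M$. We need this notion because the extremal configurations of a space may be irrational, or may exist only in the limit.

### 3.2 The shattering ratio

**Definition 1.** Let $b>1$. A finite set $Z$ in a metric space is *$b$-shattered* if there are a radius $L>0$ and points $x_I$, one for each $I\subseteq Z$, such that

$$d(x_I,z)\le L\ \text{ for } z\in I,\qquad d(x_I,z)\ge bL\ \text{ for } z\in Z\setminus I .$$

The *shattering ratio* $\beta$ of $\mathcal M$ is the supremum of the numbers $b$ for which members of $\mathcal M$ contain arbitrarily large $b$-shattered sets. If there is no such $b$, then $\beta=1$.

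For $z'\in I$, the path $x_I,z',x_Z,z$ shows that $d(x_I,z)\le3L$. Hence $\beta\le3$.

**Definition 2.** Let $\sigma$ be the supremum of the numbers $t\in[1,2]$ such that every finite metric with nonzero distances in $\{1,t\}$ is a limit of metrics lying in $\mathcal M$. If there is no such $t$, then $\sigma=1$.

Such two-valued metrics can encode any set system, so $\sigma\le\min\{2,\beta\}$.

### 3.3 Limits on approximation

The hardness proof in [24] starts from densest $k$-subgraph. We use the parameterized gap version of that problem.

**Hypothesis 1.** For every $\gamma>0$, no randomized FPT algorithm distinguishes graphs that contain a $k$-clique from graphs in which every $k$ vertices span at most $\gamma\binom k2$ edges.

Hypothesis 1 follows from the Strongish Planted Clique Hypothesis [21]. Earlier lower bounds such as [12] assume Gap-ETH, which has since been reported false (see [20]). We therefore derive everything from Hypothesis 1.

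**Theorem 1.** *Assume Hypothesis 1. Fix a class $\mathcal M$ and constants $\lambda\ge0$ and $\varepsilon,\eta,\Lambda>0$. On instances that are $\eta$-close to $\mathcal M$, the following hold.*

*(a) No randomized FPT algorithm has ratio $\kappa-\varepsilon$, even if every solution has clusters of size at least $\Lambda k$.*

*(b) If $\lambda>0$, no randomized FPT algorithm has ratio $\sigma-\varepsilon$.*

## 4 The sample-and-round algorithm

Let $O=\{o_1,\dots,o_k\}$ be the solution with which we wish to compete. The algorithm guesses two objects.

The first is a list of candidate sets $F_i\ni o_i$. Every member of $F_i$ will serve almost all of the cluster of $o_i$ at distances within a factor close to $\beta$ of those of $o_i$. The second is a function $\psi$ that bounds the average distance from each facility to $O$. Both objects are described by a constant number of sample points per cluster.

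For $y\in\mathbb R_{\ge0}^F$ and a client $j$, let $y(j,t)$ be the total weight of the facilities within distance $t$ of $j$. The usual fractional service cost is

$$\ell_j(y)=\int_0^\infty\bigl(1-y(j,t)\bigr)_+\,dt ,$$

a convex piecewise linear function of $y$.

**Algorithm 1.**

1. Compute a coreset $Q\subseteq C$ with weights $w_j$.
2. Repeat $O(k^k)$ times: color $F$ with $k$ colors at random. For each tuple $(F_1,\dots,F_k)$ from Lemma 4, restricted so that $F_i$ has color $i$, and each $\psi$ from Lemma 5, do steps 3 and 4.
3. Solve the following linear program over vectors $y\ge0$ supported on $\bigcup_iF_i$:
$$
\begin{aligned}
\min\quad&\Bigl(1-\frac1e\Bigr)\sum_{j\in Q}w_j\ell_j(y)+\frac{\lambda k}{2}\sum_{x\in F}\psi(x)y_x\\
\text{s.t.}\quad&y(F_i)=1\quad(1\le i\le k),\qquad \sum_{v\in F}d(x,v)y_v\le k\psi(x)\quad(x\in F).
\end{aligned}
$$
4. If it is feasible, choose one facility from each $F_i$, independently according to $y$. Derandomize this choice by conditional expectations.
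5. Return the cheapest solution found.

**Theorem 2.** *Fix $\mathcal M$ and $\varepsilon>0$. Algorithm 1 runs in FPT time. For every instance lying in $\mathcal M$ and every solution $O$, with probability at least $1/2$ it returns $S$ with*

$$\mathit{cost}(S)\le(\kappa+\varepsilon)\,f(O)+\bigl(\min\{2,\beta\}+\varepsilon\bigr)\lambda\,g(O).$$

The exponent of $N$ in Theorem 2 depends on $\mathcal M$ and $\varepsilon$. When clusters are large we can dispense with $\psi$, and the exponent becomes an absolute constant.

**Theorem 3.** *Fix $\mathcal M$ and $\varepsilon>0$. There is a randomized algorithm with running time $T(k)N^{c}$, for an absolute constant $c$, with the following guarantee. For every instance lying in $\mathcal M$ and every solution $O$ with clusters of size at least $n_0\ge1$, with probability at least $1/2$ it returns $S$ with*

$$\mathit{cost}(S)\le\Bigl(\kappa+\varepsilon+\frac{18\lambda k}{n_0}\Bigr)f(O)+\lambda\,g(O).$$

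*For $\lambda=0$, no assumption on the clusters is needed.*

The instances that are $\eta$-close to $\mathcal M$ form a class with shattering ratio at most $(1+\eta)\beta$. So Theorems 2 and 3 apply to them with a loss that vanishes with $\eta$, and they can be compared directly with Theorem 1. Below, *threshold* means the limit, as $\eta\to0$, of the infimum of the FPT ratios on $\eta$-close instances. Note that $\kappa\le\min\{2,\beta\}$.

**Corollary 1.** *Assume Hypothesis 1. For every class $\mathcal M$:*

1. *The threshold of $k$-median is $\kappa$.*
2. *If optimal clusters have size at least $\Lambda\lambda k$, the threshold of recon-$k$-median lies between $\kappa$ and $\kappa+18/\Lambda$.*
3. *For $\lambda>0$ and arbitrary clusters, the threshold lies between $\max\{\kappa,\sigma\}$ and $\min\{2,\beta\}$. In particular, it equals 1 if and only if $\beta=1$.*

The experiments in [24] also measure the two terms with different distance functions. Theorem 2 extends to two metrics, with each factor governed by the shattering ratio of its own metric, because Lemmas 4 and 5 each involve only one term.

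## 5 Evaluation on specific metrics

Table 1 lists the thresholds for four classes. The dimension is unbounded in every row.

**Table 1.** FPT approximation thresholds under Hypothesis 1.

| Class | $\beta$ | $\sigma$ | $\lambda=0$, or large-cluster limit | $\lambda>0$, any clusters |
|---|---|---|---|---|
| $L_p$, fixed $1\le p<\infty$ | $1$ | $1$ | $1$ | $1$ |
| Matrices with the Schatten 4-norm | $2^{1/4}$ | $2^{1/4}$ | $1+(2^{1/4}-1)/e\approx1.070$ | $2^{1/4}$ |
| CAT(0) spaces | $\sqrt2$ | $\sqrt2$ | $1+(\sqrt2-1)/e\approx1.152$ | $\sqrt2$ |
| All metrics | $3$ | $2$ | $1+2/e\approx1.736$ | $2$ |

**General metrics.** Given any set system, put each set at distance 1 from its elements and at distance 3 from the other elements. Let all remaining distances be 2. This is a metric, so $\beta=3$. Clearly $\sigma=2$. Raising all metrics to a fixed power $\alpha\in(0,1]$ gives $\beta=3^\alpha$. So every value in $(1,1+2/e]$ is the $k$-median threshold of some class.

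**$L_p$ spaces.** This row covers the Hamming, Jaccard and Euclidean distances, which embed isometrically in $L_1$. Suppose that $\beta>b>1$. Take a $b$-shattered set $\{z_1,\dots,z_t\}$ with $L=1$ and $z_1=0$, and put $x_i=x_{\{z_1,\dots,z_i\}}$. All these points have norm at most 2. Moreover, $\|x_i-z_j\|\le1$ for $j\le i$, and $\|x_i-z_j\|\ge b$ for $j>i$.

An ultrapower of $L_p$ is again an $L_p$ space, and it contains infinite bounded sequences with these properties. The two iterated ultrafilter limits of $\|x_i-z_j\|$ then differ. Krivine and Maurey [17] proved that in $L_p$ they are always equal. Hence $\beta=1$.

**CAT(0) spaces.** These are the geodesic spaces of nonpositive curvature, and we may assume them complete. Let $Z$ be $b$-shattered with $|Z|=t$ and $L=1$. Let $\bar z$ be its barycenter, let $z\in Z$ be closest to $\bar z$, and put $x=x_{Z\setminus\{z\}}$. The variance inequality [26] gives

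$$1+\frac9t\ \ge\ \operatorname*{avg}_{z'\in Z}d(x,z')^2\ \ge\ d(x,\bar z)^2+\operatorname*{avg}_{z'\in Z}d(\bar z,z')^2\ \ge\ \frac{d(x,z)^2}{2}\ \ge\ \frac{b^2}{2}.$$

So $\beta\le\sqrt2$.

Conversely, given a graph, glue together the orthants $\mathbb R_{\ge0}^K$ over its cliques $K$. The result is CAT(0) by Gromov's flag criterion [9]. Its unit coordinate vectors are at distance $\sqrt2$ for edges and 2 for non-edges. So $\sigma\ge\sqrt2$.

**The Schatten 4-norm.** The map $A\mapsto\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ only rescales the norm, so we may assume that all matrices are Hermitian. Let $Z$ be $b$-shattered with $L=1$ and mean zero, and let $|Z|\to\infty$.

The Schatten classes with exponents $4$, $2$ and $4/3$ have Rademacher type greater than 1 [27]. Hence a random partition $Z=I\cup J$ has the following properties with high probability. For $i=1,2,3$, the averages of $z^i$ over $I$ and over $J$ differ by $o(1)$ in the Schatten $4/i$-norm. The averages of $\operatorname{tr}z^4$ also differ by $o(1)$.

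Put $x=x_I$ and $M=\operatorname{avg}_Iz^2$. We have

$$\operatorname{tr}(x-z)^4=\operatorname{tr}\bigl(x^4-4x^3z+4x^2z^2+2xzxz-4xz^3+z^4\bigr).$$

By Hölder's inequality, only the term $2xzxz$ can have averages over $I$ and $J$ that differ by more than $o(1)$. Since $|\operatorname{tr}xzxz|\le\operatorname{tr}x^2z^2$, we get $b^4-1\le4\operatorname{tr}x^2M+o(1)$. On the other hand, convexity gives

$$1\ge\operatorname*{avg}_I\operatorname{tr}(x-z)^4\ge\operatorname{tr}(x^2+M)^2-o(1)\ge4\operatorname{tr}x^2M-o(1).$$

So $\beta\le2^{1/4}$.

Conversely, given a graph, assign to each vertex $v$ a tensor product $A_v$ of Pauli matrices. Each edge has a tensor factor on which its endpoints act as Pauli $X$ and Pauli $Z$. Each vertex has a private factor on which it acts as Pauli $Z$. All other factors are the identity. Adjacent matrices anticommute, while other pairs commute and have a traceless product. The normalized trace of $(A_u-A_v)^4$ is therefore 4 on edges and 8 on non-edges. So $\sigma\ge2^{1/4}$.

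## 6 Conclusions

Under Hypothesis 1, one geometric quantity determines the parameterized approximability of $k$-median in every class of metrics. It does the same for reconciliation $k$-median with large clusters, and for arbitrary clusters it decides whether an approximation scheme exists. The choice of distance matters: vectors compared in the $\ell_4$ norm admit a scheme, while matrices compared in the Schatten 4-norm do not.

Three questions remain. The first is the exact threshold for small clusters in classes with $\sigma<\min\{2,\beta\}$. The second is the case $F=C$, which our algorithms cover but our lower bounds do not. The third is efficiency: we made no attempt to optimize the running times, and they are not practical.

## Appendix

### A.1 Hardness results

We first show that shattered sets contain uniform copies of all bipartite graphs.

**Lemma 1.** *Let $1<b<\beta$ and $\eta>0$. There are positive rationals $L,U,a,a'$ with $U\ge bL$ and the following property. Take any bipartite graph with sides $A$ and $B$. Assign distance $L$ to its edges, $U$ to the other pairs across the sides, $a$ to pairs inside $A$, and $a'$ to pairs inside $B$. The result is a metric that is $\eta$-close to $\mathcal M$.*

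*Proof.* Fix $b'\in(b,\beta)$. Every bipartite graph can be realized in $\mathcal M$ with edges of length at most 1, cross non-edges of length at least $b'$, and diameter at most 3. To see this, identify $B$ with all but one point $z_0$ of a $b'$-shattered set. Map each $v\in A$ to $x_I$, where $I$ consists of $z_0$ and the neighbors of $v$.

We use the following case of the Nešetřil–Rödl theorem [22]. For every bipartite graph $G$ and every number of colors, there is a bipartite graph $G'$ with this property: under any coloring of the vertex pairs of $G'$, some induced side-preserving copy of $G$ is monochromatic on each of the four kinds of pairs.

Let $G_q$ contain all bipartite graphs with at most $q$ vertices as induced side-preserving subgraphs. Realize the corresponding $G_q'$ as above, and color each pair by $\lfloor q\,d\rfloor$. We obtain a copy of $G_q$ in which each of the four kinds of distances is constant up to $1/q$.

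Along a subsequence, the four values converge to $L\le1$, $U\ge b'$, $a$ and $a'$. For every bipartite graph, the distance function with these values is then a limit of metrics lying in $\mathcal M$. The triangle inequality gives $3L\ge U$ and $a,a'\ge U-L$, so all four values are positive.

Finally, increase each value by an amount in $[2\zeta,3\zeta]$ that makes it rational. This preserves the triangle inequality. For small $\zeta>0$, independent of the graph, we have $U\ge bL$ and the metric is $\eta$-close. ∎

The next lemma adapts Feige's construction [14]; see also [12].

**Lemma 2.** *Assume Hypothesis 1 and let $\varepsilon>0$. No randomized algorithm that is FPT in $K$ distinguishes systems of nonempty sets in which $K$ sets cover the universe from those in which any $K$ sets miss at least a fraction $1/e-5\varepsilon$ of it.*

*Proof.* Assume $\varepsilon<1/20$. Choose a prime $q$ with $(1-1/q)^q\ge1/e-\varepsilon$. Put $B=\lceil q/\varepsilon\rceil$, $\delta=\varepsilon/(q^2B)$ and $r=\lceil q^2B/\varepsilon\rceil$. Choose $\gamma$ so that $\gamma'=2\gamma(B/\delta)^2$ satisfies $q^2r^2\gamma'\le\varepsilon$.

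Take an instance $(G,k)$ of the problem in Hypothesis 1, with vertex set $V$. We may assume $k\ge r$. Color $V$ at random with the colors $1,\dots,k$. A given $k$-clique receives all colors with probability at least $k^{-k}$, so $O(k^k)$ repetitions suffice [6].

Let $\mathcal H$ be a $qB$-wise independent family of functions $V\to\{1,\dots,q\}$, of polynomial size. The set system is as follows.

- The elements are the tuples $(i,J_1,\dots,J_q,\phi)$, where $i$ is a color, each $J_a$ is an $r$-set of colors containing $i$, and $\phi\in\mathcal H$.
- There is one set for each $r$-clique with distinct colors. Let the clique have color set $J$. It covers the element $(i,J_1,\dots,J_q,\phi)$ if it has a vertex $v$ of color $i$ and $J_{\phi(v)}=J$.

Let $K=\binom kr$. The $r$-subsets of a $k$-clique with distinct colors cover every element.

Now suppose that every $k$ vertices span at most $\gamma\binom k2$ edges, and fix any $K$ sets. Let $n(J)$ be the number of chosen cliques with color set $J$. Its average over $J$ is 1. Call $J$ *light* if $n(J)\le B$. Let $V_i(J)$ be the set of vertices of color $i$ in these $n(J)$ cliques.

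Call a vertex of color $i$ *popular* if, for at least a $\delta$ fraction of the sets $J\ni i$, the set $J$ is light and the vertex lies in $V_i(J)$. There are at most $kB/\delta$ popular vertices. By averaging, they span at most $\gamma(kB/\delta)^2/2$ edges. Hence at most a $\gamma'$ fraction of the color pairs are joined by an edge between popular vertices.

A random $J$ contains such a color pair with probability at most $r^2\gamma'$. If it contains none, each clique with color set $J$ has at most one popular vertex. Now take a random color $i$ and independent random sets $J,J'\ni i$. The probability that both are light and that $V_i(J)$ meets $V_i(J')$ is at most

$$B\delta+r^2\gamma'+B/r\le3\varepsilon/q^2 .$$

The first term accounts for unpopular vertices, and the other two for popular ones.

Thus, for a random $(i,J_1,\dots,J_q)$, all $J_a$ are light and the sets $V_i(J_a)$ are pairwise disjoint, except with probability at most $q/B+3\varepsilon\le4\varepsilon$. In that case the element is uncovered for at least a fraction $(1-1/q)^{\sum_an(J_a)}$ of the functions $\phi$. Since $\mathbb E\sum_an(J_a)=q$, Jensen's inequality shows that the uncovered fraction is at least $(1-1/q)^q-4\varepsilon$. ∎

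*Proof of Theorem 1.* (a) The claim is trivial for $\beta=1$. Otherwise fix $b\in(1,\beta)$ and a small $\varepsilon'>0$. Apply Lemma 1 to the incidence graph of an instance from Lemma 2. The sets become facilities, the elements become clients, and $K$ facilities are to be chosen.

Every solution has $g=a\binom K2$. Replicate all clients equally often, and at least $\lceil\Lambda K\rceil K$ times, so that their total number $n$ satisfies $\lambda g\le\varepsilon'nL$. Every facility is at the minimum distance $L$ from some element. By splitting the copies of elements among tied facilities, we see that every solution has clusters of size at least $\Lambda K$.

If a cover exists, the optimum is at most $(1+\varepsilon')nL$. In the other case it is at least $nL\bigl(1+(b-1)(1/e-5\varepsilon')\bigr)$. The quotient tends to $\kappa$ as $b\to\beta$ and $\varepsilon'\to0$.

(b) Assume $\sigma>1$. Choose a rational $t\in(1,2]$ near $\sigma$ such that all metrics with nonzero distances in $\{1,t\}$ are $\eta$-close to $\mathcal M$. Given $(G,k)$, let the vertices be facilities, with distance 1 on edges and $t$ on non-edges. Add one client at the location of any facility, so that $f\le2$.

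A $k$-clique has $g=\binom k2$. In the sparse case, every solution has $g\ge(t-\gamma)\binom k2$. Instances with bounded $k$ can be solved by enumeration, so we may take $k$ large enough that $f$ is negligible compared with $\lambda g$. The gap tends to $\sigma$ as $t\to\sigma$ and $\gamma\to0$. ∎

### A.2 Approximation guarantees

Fix $0<\varepsilon\le1/2$ and put $b=\beta+\varepsilon$. We prove the theorems with error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. All instances lie in $\mathcal M$, so their $b$-shattered sets have size at most some constant $\Delta$.

The following lemma says that a sample of constant size predicts the distances from every point, with no loss beyond the factor $b$.

**Lemma 3.** *For every $\delta\in(0,1)$ there is $t=t(\Delta,\delta)$ with the following property. Let $p$ be a distribution on the points of an instance, let $L>0$, and draw $z_1,\dots,z_t$ independently from $p$. With probability at least $1-\delta$, every point $x$ satisfies*

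$$p\{z:d(x,z)\ge bL\}\le\frac1t\bigl|\{i:d(x,z_i)>L\}\bigr|+\delta .$$

*Proof.* A point $x$ gives $z$ the label 0 if $d(x,z)\le L$, the label 1 if $d(x,z)\ge bL$, and no label otherwise. Fix a sequence of $2t$ points. We claim that all these partial labelings of the sequence extend to members of one family of at most $(2t+1)^{\Delta\log_2(2t+1)}$ total labelings. The argument is from [4].

For a family $\mathcal F$ of partial labelings, let $s(\mathcal F)$ count the sets of positions on which $\mathcal F$ realizes all 0/1 patterns. Then $s(\mathcal F)\le(2t+1)^\Delta$. Let $\mathcal F_0$ and $\mathcal F_1$ be the subfamilies with labels 0 and 1 at a given position. A set counted for both is also counted for $\mathcal F$ after that position is added. Hence $s(\mathcal F)\ge s(\mathcal F_0)+s(\mathcal F_1)$.

To extend the labeling of $x$, start with the whole family and scan the positions in order. At each position, propose the label $a$ that maximizes $s(\mathcal F_a)$, preferring 0 in a tie. If $x$ has the opposite label, correct the proposal and replace $\mathcal F$ by $\mathcal F_{1-a}$. Each correction at least halves $s$, and the labeling of $x$ stays in the family. So there are at most $\Delta\log_2(2t+1)$ corrections. Their positions determine the extension, which proves the claim.

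Now draw a second sample $z_1',\dots,z_t'$, and suppose that some $x$ violates the lemma. For large $t$, with probability at least $1/2$, every extension of its labeling has at least $\delta t/2$ more ones on the second sample than on the first.

Fix the $2t$ points and swap each pair $z_i,z_i'$ independently with probability $1/2$. By Hoeffding's inequality, a fixed total labeling shows such an imbalance with probability at most $e^{-\delta^2t/8}$. The probability of a violation is therefore at most

$$2(2t+1)^{\Delta\log_2(2t+1)}e^{-\delta^2t/8},$$

which tends to zero as $t\to\infty$. ∎

We use the following coreset theorem [10, 15]. In polynomial time, and with probability at least $0.9$, one can find a set $Q\subseteq C$ of size $\mathrm{poly}(k,\log N,1/\varepsilon)$ and positive weights $w_j$ such that, for every solution $S$,

$$f(S)\le\sum_{j\in Q}w_j\,d(j,S)\le(1+\varepsilon)f(S).$$

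Fix $O=\{o_1,\dots,o_k\}$. Put $r_j=d(j,O)$ and $\Phi=\sum_{j\in Q}w_jr_j$. Partition $Q$ into clusters $Q_1,\dots,Q_k$ according to the nearest member of $O$. Define

$$u_j=(1+2\varepsilon)\,b\,r_j .$$

The algorithm does not know the numbers $u_j$; they appear only in the analysis.

**Lemma 4.** *In time $T(k)N^{O(1)}$, with an absolute exponent, we can list tuples of subsets of $F$ so that the following holds for every $O$. Some listed tuple $(F_1,\dots,F_k)$ has $o_i\in F_i$ for all $i$, and every choice of $s_i\in F_i$ satisfies*

$$\sum_{i=1}^k\sum_{j\in Q_i}w_j\bigl(d(j,s_i)-u_j\bigr)_+\le7\varepsilon\Phi. \tag{1}$$

*Proof.* Guess $\hat\Phi\in[\Phi,2\Phi]$. There are polynomially many possibilities, since $\Phi$ is within a factor $|Q|$ of some product $w_jd(j,v)$. If $Q_i$ is empty, put $F_i=F$.

Otherwise, guess a client $j_0\in Q_i$ that minimizes $r_j$, and a client of $Q_i$ of largest weight $w^*$. Let $r=r_{j_0}$ and $\theta=\varepsilon\hat\Phi/(|Q|w^*)$. Guess the least number $\hat r\ge r$ of the form $\theta(1+\varepsilon)^h$ with integer $h\ge0$. Since $r\le\Phi/w^*$, there are $O(\varepsilon^{-1}\log(|Q|/\varepsilon))$ possibilities.

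Require every $s\in F_i$ to satisfy $d(s,j_0)\le\hat r$. This holds for $o_i$, and it implies

$$d(j,s)\le r_j+2\hat r\qquad(j\in Q_i). \tag{2}$$

If $\hat r=\theta$, the cluster contributes at most $2\varepsilon\hat\Phi|Q_i|/|Q|$ to (1). All such clusters together contribute at most $4\varepsilon\Phi$.

Suppose instead that $\hat r>\theta$, so that $\hat r<(1+\varepsilon)r$. By (2), clients with $r_j>\hat r/\varepsilon$ contribute nothing. The other clients lie in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rings

$$\{j\in Q_i:\ L/(1+\varepsilon)<r_j\le L\},\qquad L=\hat r,\ \hat r(1+\varepsilon),\ \hat r(1+\varepsilon)^2,\dots$$

For each nonempty ring, guess a sample from the ring that satisfies the conclusion of Lemma 3, with $\delta=\varepsilon$ and $p$ proportional to $w$. Require every $s\in F_i$ to be within distance $L$ of all these sample points. Again this holds for $o_i$.

For any such $s$, all but an $\varepsilon$ fraction of the ring's weight has $d(j,s)<bL\le u_j$. By (2), the remaining clients exceed $u_j$ by at most $2\hat r\le3r$. Since $r\le r_j$ on $Q_i$, all rings of all clusters together contribute at most $3\varepsilon\Phi$. This proves (1).

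Given $\hat\Phi$, there are $(k\log N)^{O(k)}$ guesses, where the constant depends on $\Delta$ and $\varepsilon$. The inequality $(\log N)^K\le K^{O(K)}N$ gives the running time. ∎

Let $R=D(O,O)/k^2$, so that $g(O)=k^2R/2$.

**Lemma 5.** *In polynomial time we can list functions $\psi:F\to\mathbb R_{\ge0}$ so that, for every $O$, one of them satisfies*

$$D(x,O)\le k\psi(x)\ \ (x\in F),\qquad\sum_{o\in O}\psi(o)\le\bigl(\min\{2,\beta\}+O(\varepsilon)\bigr)kR. \tag{3}$$

*Proof.* Guess $c\in O$ with $D(c,O)\le kR$. Guess also $\hat R\in[R,(1+\varepsilon)R]$. This is possible because $R$ is within a factor $k^2$ of the diameter of $O$. The function $\psi(x)=d(x,c)+\hat R$ gives the factor $2+\varepsilon$, and it also settles the case $R=0$. It remains to obtain the factor $\beta+O(\varepsilon)$ when $R>0$.

Let $O'$ consist of the members of $O$ within distance $\hat R/\varepsilon$ of $c$, and let $O''=O\setminus O'$. Then $|O''|\le\varepsilon k$. Put $\tau=\varepsilon\hat R$, $H=\lceil4/\varepsilon^3\rceil$ and $\delta=\varepsilon/(4H)$. Draw $z_1,\dots,z_t$ uniformly from $O'$, with $t$ as in Lemma 3, and define

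$$a(x)=\frac1t\sum_{i=1}^td(x,z_i),\qquad\bar a(x)=\frac{D(x,O')}{|O'|}.$$

With probability at least $1-\varepsilon/4$, the conclusion of Lemma 3 holds for all of $L=\tau,2\tau,\dots,H\tau$. By Markov's inequality, with probability at least $\varepsilon/(1+\varepsilon)$ we have

$$\sum_{o\in O}a(o)\le(1+\varepsilon)\sum_{o\in O}\bar a(o). \tag{4}$$

So some sample has both properties, and we guess it. We claim that for every $x$,

$$\bar a(x)\le(1+\varepsilon)\,b\,a(x)+2b\tau. \tag{5}$$

The diameter of $O'$ is at most $2\hat R/\varepsilon$, which proves (5) when $a(x)\ge2\hat R/\varepsilon^2$. Otherwise, all of $O'$ is within distance $H\tau$ of $x$. In that case Lemma 3 gives

$$\bar a(x)\le b\tau\Bigl(1+\sum_{h=1}^H\Pr_{z\in O'}\bigl[d(x,z)\ge bh\tau\bigr]\Bigr)\le b\tau+b\,a(x)+b\tau H\delta ,$$

and (5) follows because $H\delta\le1$.

Let $W=D(c,O'')/k$, so that $W\le R$. Guess $|O'|$ and a multiple $\hat W$ of $\tau$ in $[W,W+\tau]$. Define

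$$\psi(x)=\frac{|O'|}{k}(1+\varepsilon)\,b\,a(x)+2b\tau+\varepsilon\,d(x,c)+\hat W .$$

The first part of (3) follows from (5) and from $D(x,O'')\le\varepsilon k\,d(x,c)+kW$.

For the second part, (4) gives

$$\sum_{o\in O}\psi(o)\le(1+\varepsilon)^2\,b\,\frac{D(O,O')}{k}+kW+O(\varepsilon kR).$$

By the triangle inequality,

$$D(O,O'')\ge kD(c,O'')-|O''|\,D(c,O)\ge k^2W-\varepsilon k^2R.$$

Hence $kW\le D(O,O'')/k+\varepsilon kR$, and the sum is at most $(\beta+O(\varepsilon))kR$. The number of guesses is $N^{t+O(1)}$. ∎

**Lemma 6.** *Let $F_1,\dots,F_k$ be disjoint sets for which (1) holds. Let $y\ge0$ be supported on their union, with $y(F_i)=1$ for all $i$. If $S$ contains one facility from each $F_i$, drawn independently according to $y$, then*

$$\mathbb E f(S)\le\Bigl(1-\frac1e\Bigr)\sum_{j\in Q}w_j\ell_j(y)+\Bigl(\frac\beta e+O(\varepsilon)\Bigr)\Phi .$$

*Proof.* By independence and the convexity of the exponential function,

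$$\Pr[d(j,S)>t]\le e^{-y(j,t)}\le\frac1e+\Bigl(1-\frac1e\Bigr)\bigl(1-y(j,t)\bigr)_+ .$$

Integrating over $0\le t\le u_j$ gives

$$\mathbb E\min\{d(j,S),u_j\}\le \frac{u_j}{e}+\Bigl(1-\frac1e\Bigr)\ell_j(y).$$

For $j\in Q_i$, we also have $d(j,S)\le\min\{d(j,S),u_j\}+(d(j,s_i)-u_j)_+$, where $s_i$ is the facility drawn from $F_i$. Sum with the weights $w_j$, and apply (1) and the coreset property. ∎

*Proof of Theorem 2.* With probability at least $1/2$, the coreset is valid and some coloring gives color $i$ to $o_i$ for every $i$. Consider this coloring, the tuple promised by Lemma 4, and the function promised by Lemma 5. Restricting to color classes makes the sets $F_i$ disjoint, keeps $o_i\in F_i$, and preserves (1).

By (3), the indicator vector of $O$ is feasible for the linear program. It has $\ell_j=r_j$. Let $y$ be an optimal vector and let $S$ be its random rounding. By independence and the constraints on $y$,

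$$\mathbb E\,g(S)\le\frac12\sum_xy_x\sum_vd(x,v)y_v\le\frac k2\sum_x\psi(x)y_x .$$

Together with Lemma 6, this bounds $\mathbb E\,\mathit{cost}(S)$ by the value of the program plus $(\beta/e+O(\varepsilon))\Phi$. Comparing $y$ with the indicator vector of $O$, we get

$$
\begin{aligned}
\mathbb E\,\mathit{cost}(S)&\le\Bigl(1-\frac1e+\frac\beta e+O(\varepsilon)\Bigr)\Phi+\frac{\lambda k}{2}\sum_{o\in O}\psi(o)\\
&\le(\kappa+O(\varepsilon))f(O)+\bigl(\min\{2,\beta\}+O(\varepsilon)\bigr)\lambda g(O).
\end{aligned}
$$

The expected cost under a product distribution can be computed exactly in polynomial time. So the method of conditional expectations finds a solution that meets this bound. ∎

*Proof of Theorem 3.* We remove $\psi$ and its constraints from Algorithm 1. By Lemma 6, the correct guess and coloring give $\mathbb Ef(S)\le(\kappa+O(\varepsilon))f(O)$. This settles the case $\lambda=0$.

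For $\lambda>0$ we shrink the candidate sets further. Compute a 6-approximate $k$-median solution $S_0$ by local search [7]. Let $a_i$ be the member of $S_0$ nearest to $o_i$. Every client $j$ assigned to $o_i$ satisfies $d(o_i,a_i)\le d(j,O)+d(j,S_0)$. Each $o_i$ has at least $n_0$ clients, so

$$\sum_id(o_i,a_i)\le7f(O)/n_0 .$$

Guess $n_0$ and a number $\Phi'\in[f(O),2f(O)]$. For each $i$, guess $a_i$ and the least multiple $\rho_i$ of $\Phi'/(kn_0)$ with $\rho_i\ge d(o_i,a_i)$. This takes $k^{O(k)}N^{O(1)}$ guesses, and $\sum_i\rho_i\le9f(O)/n_0$.

Intersect $F_i$ with the ball of radius $\rho_i$ around $a_i$. It still contains $o_i$, so the bound on $\mathbb Ef(S)$ remains valid. Each chosen facility $s_i$ is now within distance $2\rho_i$ of $o_i$. Therefore

$$g(S)\le g(O)+k\sum_id(s_i,o_i)\le g(O)+\frac{18k}{n_0}f(O).$$

Adding the two bounds and derandomizing as before completes the proof. ∎

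## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. FOCS 2023.

[2] M. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. ACM Trans. Algorithms, 2010.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[4] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[5] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC 2013.

[6] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[7] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.

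[8] M. Bender, D. Bunde, E. Demaine, S. Fekete, V. Leung, H. Meijer, C. Phillips. Communication-aware processor allocation for supercomputers. arXiv:cs/0407058.

[9] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[10] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput., 2009.

[11] F. Chudak, D. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. SIAM J. Comput., 2003.

[12] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.

[13] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

[14] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

[15] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

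[16] S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. J. Algorithms, 1999.

[17] J.-L. Krivine, B. Maurey. Espaces de Banach stables. Israel J. Math., 1981.

[18] S. Krumke, M. Marathe, H. Noltemeier, V. Radhakrishnan, S. Ravi, D. Rosenkrantz. Compact location problems. Theoret. Comput. Sci., 1997.

[19] A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. J. ACM, 2010.

[20] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revision of October 2026.

[21] P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.

[22] J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. J. Combin. Theory Ser. A, 1977.

[23] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

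[24] B. Ordozgoiti, A. Gionis. Reconciliation $k$-median: clustering with non-polarized representatives. WWW 2019; corrected version, arXiv:1902.10419.

[25] J. Spoerhase, K. Khodamoradi, B. Riegel, B. Ordozgoiti, A. Gionis. A constant-factor approximation algorithm for reconciliation $k$-median. AISTATS 2023.

[26] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. Contemp. Math. 338, 2003.

[27] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. Studia Math., 1974.
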